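\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem*{notation}{Notation}

\newcommand{\C}{\mathscr{C}}
\newcommand{\disth}{d_{\scriptscriptstyle{\mathrm{H}}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\proba}{\mathbb P}
\newcommand{\I}{\mathcal{I}}

\begin{document}

\title{{\bf $\eps$-Distortion Complexity for $C^k$ Cantor Sets:\\ a Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bonanno, Chazottes and Collet proved that, for $k\ge1$ and $\delta>0$, a
$C^k$ Cantor set on the line with box counting dimension $D$ can be
drawn at precision $\eps$ by a program of length $O(\eps^{-D/k-\delta})$.
They also constructed many $C^k$ central Cantor sets showing that the
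exponent $D/k$ cannot be lowered. We give a short, self-contained proof
of both statements. Our examples are random smooth images of a single
self-similar set, and no scaling function is needed. For $0<D<1$ they
have dimension exactly $D$ and, almost surely, complexity $\eps^{-D/k}$
up to logarithmic factors.

\bigskip

\noindent {\bf keywords}: Kolmogorov complexity, iterated function
system, central Cantor sets, random diffeomorphism, box counting
dimension.
\end{abstract}

\section{Introduction}

A picture of a fractal set may contain a huge number of points and still
come from a short program. To quantify this, Bonanno, Chazottes and
Collet \cite{BCC} introduced the $\eps$-distortion complexity of a
compact set. It is the number of bits a computer must be given in order
to draw the set with an error less than $\eps$.

They estimated this quantity for Cantor sets generated by iterated
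function systems (IFS's) on an interval. For polynomial or analytic maps
it grows at most like a power of $\log(\eps^{-1})$. Their main theorem
\cite[Theorem 2.4]{BCC} concerns $C^k$ maps, $k\ge 1$. In that case a set of
box counting dimension $D$ has complexity at most
$const\times\eps^{-D/k-\delta}$ for any $\delta>0$, and many central
Cantor sets of dimension at most $D+\delta$ have complexity at least
$const\times\eps^{-D/k+\delta}$. The lower bound is the harder part. It
is obtained from a random scaling function in the sense of Sullivan
\cite{sullivan}. The smoothness of the resulting sets rests on a theorem
of Przytycki and Tangerman \cite{PT}, and recursive estimates are needed
to recover the random parameters from an approximate picture.

In this article we reprove the theorem using only calculus and the
Borel--Cantelli lemma. For the lower bound we start from a self-similar
Cantor set and toss a coin for each gap to decide whether to widen it.
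The widening is done by a diffeomorphism, equal to the identity plus an
explicit series of bumps. This has three advantages. Conjugation by the
diffeomorphism gives a $C^k$ IFS and preserves the dimension. Being
central is a linear condition on the diffeomorphism, so it can be checked
one bump at a time. Finally, at a first gap where two sequences of tosses
disagree, a single term of the series accounts for the whole difference,
so there are no errors to propagate. For the upper bound we keep the
piecewise Taylor approximation of \cite{BCC} and shorten its analysis:
the approximating maps need not be contractions, or even continuous.

Apart from \cite{BCC}, the closest work is that of Collet \cite{collet}.
He proved a lower bound for analytic IFS's by moving the endpoints of gaps
with Lagrange polynomials, and asked in his Section 5.1 whether direct
interpolation could replace scaling functions in the $C^k$ case. Our proof
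is of this kind, except that the interpolation is local and is applied to
a conjugacy.

The ingredients have earlier sources. Rounded Taylor polynomials, and
bumps switched on or off, are the tools of Kolmogorov and Tikhomirov
\cite{KT} for the $\eps$-entropy of smooth functions. Our series is
modelled on the Faber--Schauder expansion. Smooth conjugacies of Cantor
sets are studied in \cite{sullivan,BF}, and random diffeomorphisms which
widen gaps were used by Ekstr\"om \cite{ekstrom} to study Fourier
dimension. As in \cite{BCC}, we distinguish two sets by comparing a gap,
and we conclude by counting programs.

Section \ref{sec:def} contains the definitions and the theorem, which is
proved in Section \ref{sec:proofs}.

\section{Definitions and results}\label{sec:def}

We fix a universal Turing machine \cite{LV} and write $\disth$ for the
Hausdorff distance.

\begin{defn}[\cite{BCC}]
Let $\C\subset\R$ be compact and non-empty, and let $\eps>0$. The
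$\eps$-distortion complexity $\Delta(\C,\eps)$ is the least length of a
binary program whose output is a finite set $F$ of rational numbers with
$\disth(F,\C)<\eps$.
\end{defn}

Clearly $\Delta(\C,\eps)$ is a non-increasing function of $\eps$.

An \emph{IFS} is a finite family $(\phi_i)_{i\in\I}$ of at least two
injective maps of $[0,1]$ into itself, with pairwise disjoint images and
a common Lipschitz constant $\rho<1$. For a word $w=w_1\dots w_n$ over
$\I$, of length $|w|=n\ge0$, we put
$$
\phi_w:=\phi_{w_1}\circ\dots\circ\phi_{w_n},\qquad J_w:=\phi_w([0,1]),
$$
the empty word giving the identity. Compositions of other families of
maps are denoted in the same way. The IFS generates the Cantor set
$\C=\bigcap_n\bigcup_{|w|=n}J_w$, which satisfies
$\C=\bigcup_i\phi_i(\C)$.

Let $k\ge1$ be a real number and $m:=\lfloor k\rfloor$. A function $f$ on
$[0,1]$ is \emph{of class $C^k$} if it has $m$ continuous derivatives and
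$$
\|f\|_k:=\max_{0\le p\le m}\|f^{(p)}\|_\infty+
\sup_{x\ne y}\frac{|f^{(m)}(x)-f^{(m)}(y)|}{|x-y|^{k-m}}<\infty .
$$
This norm is complete, and for integer $k$ the class is the usual one.
We call $\C$ a \emph{$C^k$ Cantor set} if the $\phi_i$ are of class $C^k$.
It is \emph{central} if $\I=\{0,1\}$ and, for every $w$, the intervals
$J_{w0}$ and $J_{w1}$ have the same length and lie at the two ends of
$J_w$. As in \cite[Section 3.4]{BCC}, the ratio $|J_{w0}|/|J_w|$ may
depend on $w$.

Let $N(\C,t)$ be the least number of closed intervals of length $t$
covering $\C$. The \emph{box counting dimension} of $\C$ is the limit of
$\log N(\C,t)/\log(t^{-1})$ as $t\to0$.

\begin{notation}
Logarithms are in base $2$. The relation $f\preccurlyeq g$ means
$f(\eps)=O(g(\eps))$ as $\eps\to0$. We denote by $\Omega$ the set of
families $\xi=(\xi_w)$ of bits $\xi_w\in\{0,1\}$ indexed by the finite
binary words, and by $\proba$ the probability on $\Omega$ under which
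these bits are independent and fair.
\end{notation}

\begin{thm}\label{thm:main}
Let $k\ge1$ be a real number.
\begin{enumerate}[(i)]
\item Every $C^k$ Cantor set $\C$ satisfies
\begin{equation}\label{upper}
\Delta(\C,\eps)\preccurlyeq N(\C,\eps^{1/k})\,\log(\eps^{-1}).
\end{equation}
In particular, if $\C$ has box counting dimension $D$, then
$\Delta(\C,\eps)\preccurlyeq\eps^{-\frac Dk-\delta}$ for all $\delta>0$.

\item For every $D\in(0,1)$ there are pairwise distinct $C^k$ central
Cantor sets $\C_\xi$, $\xi\in\Omega$, all of box counting dimension $D$,
such that for $\proba$-almost every $\xi$
\begin{equation}\label{lower}
\eps^{-\frac Dk}\big(\log(\eps^{-1})\big)^{-\frac{2D}k}
\preccurlyeq\Delta(\C_\xi,\eps).
\end{equation}
In particular, for these $\xi$,
$\eps^{-\frac Dk+\delta}\preccurlyeq\Delta(\C_\xi,\eps)$ for all
$\delta>0$.
\end{enumerate}
\end{thm}

\begin{remark}
This contains \cite[Theorem 2.4]{BCC}, where the examples depend on
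$\delta$ and are only required to have dimension at most $D+\delta$. To
obtain that formulation for $D=0$ or $D=1$, apply (ii) to some
$D'\in(0,1)$ with $|D'-D|<\delta$, noting that $D'/k>D/k-\delta$. In both
articles ``many'' means almost all members of a random family, but the
two families are different.
\end{remark}

\section{Proofs}\label{sec:proofs}

We begin with two lemmas, one for each bound. The first is a form of the
classical stability of attractors under perturbation of the maps (see
\cite{barnsley}).

\begin{lemma}\label{lem:orbit}
Let $\C$ be generated by an IFS $(\phi_i)$ with Lipschitz constant
$\rho$. Let $\eps>0$ and $U:=\{x\in[0,1]:d(x,\C)\le\eps\}$. Let
$g_i:U\to[0,1]$ be any maps such that $|g_i-\phi_i|\le(1-\rho)\eps$ on
$U$. Then $g_i(U)\subset U$ and, whenever $x\in U$ and $\rho^n<\eps$,
$$
\disth\big(\{g_w(x):|w|=n\},\C\big)<2\eps .
$$
\end{lemma}

\begin{proof}
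Given $x\in U$, take $z\in\C$ with $|x-z|\le\eps$. Then
$$
|g_i(x)-\phi_i(z)|\le|g_i(x)-\phi_i(x)|+\rho|x-z|\le\eps .
$$
Since $\phi_i(z)\in\C$, we get $g_i(x)\in U$ and, by iteration,
$|g_w(x)-\phi_w(z)|\le\eps$ for every word $w$. Now $\C$ is the union of
the sets $\phi_w(\C)$ with $|w|=n$, and $\phi_w(\C)$ contains $\phi_w(z)$
and has diameter less than $\eps$.
\end{proof}

\begin{lemma}\label{lem:count}
Let $(\C_\xi)_{\xi\in\Omega}$ be non-empty compact subsets of $\R$ and
let $(\eps_n)$ be positive numbers. Suppose that
\begin{equation}\label{sep}
\disth(\C_\xi,\C_{\xi'})\ge2\eps_n\quad
\text{whenever $\xi_w\ne\xi'_w$ for some $w$ with $|w|\le n$.}
\end{equation}
Then, almost surely, $\Delta(\C_\xi,\eps_n)\ge2^n$ for all large $n$.
\end{lemma}

\begin{proof}
Fix a program with output $F$. By \eqref{sep}, all the $\xi$ with
$\disth(F,\C_\xi)<\eps_n$ agree on the $2^{n+1}-1$ words of length at
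most $n$. There are fewer than $2^{2^n}$ programs of length less than
$2^n$. Hence $\{\xi:\Delta(\C_\xi,\eps_n)<2^n\}$ is contained in a finite
union of cylinders of total probability at most
$2^{2^n}\,2^{1-2^{n+1}}=2^{1-2^n}$. This is summable, and the
Borel--Cantelli lemma applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} (i)}

By Taylor's formula there is $B>0$ such that, for all $i\in\I$ and
$x,y\in[0,1]$,
$$
\Big|\phi_i(x)-\sum_{p=0}^m\frac{\phi_i^{(p)}(y)}{p!}(x-y)^p\Big|
\le B|x-y|^k .
$$
Given $\eps\in(0,1)$, choose positive integers $M=O(\eps^{-1/k})$,
$Q=O(\eps^{-1})$ and $n=O(\log(\eps^{-1}))$ such that
\begin{equation}\label{choice}
\frac B{M^k}+\frac{m+1}Q\le(1-\rho)\eps,\qquad \rho^n<\eps .
\end{equation}
Let $U$ be as in Lemma \ref{lem:orbit}. We call \emph{cells} those
intervals $[\frac jM,\frac{j+1}M]$, $0\le j<M$, which meet $U$. Since
$\eps\le\eps^{1/k}$, the set $U$ is covered by $N(\C,\eps^{1/k})$
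intervals of length $3\eps^{1/k}$. Each of them meets $O(1)$ cells, so
there are $O(N(\C,\eps^{1/k}))$ cells.

For each cell and each $i$, take the above Taylor polynomial at $y=j/M$
and round the coefficients $\phi_i^{(p)}(y)/p!$ to the nearest multiples
of $1/Q$. For $x\in U$, evaluate at $x$ the polynomial of the leftmost
cell containing $x$, and let $g_i(x)$ be the point of $[0,1]$ nearest to
the result. This last operation does not increase the distance to
$\phi_i(x)$, so \eqref{choice} gives $|g_i-\phi_i|\le(1-\rho)\eps$ on $U$.
Since $1/Q\le\eps$, some multiple $x_0$ of $1/Q$ lies in $U$. By Lemma
\ref{lem:orbit}, the set $F:=\{g_w(x_0):|w|=n\}$ satisfies
$\disth(F,\C)<2\eps$.

A fixed algorithm computes $F$, in exact rational arithmetic, from $M$,
$Q$, $n$, $Qx_0$, the indices $j$ of the cells and the numerators of the
rounded coefficients. These are $O(N(\C,\eps^{1/k}))$ integers of absolute
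value $O(\eps^{-1})$. Therefore
$$
\Delta(\C,2\eps)\preccurlyeq N(\C,\eps^{1/k})\log(\eps^{-1}).
$$
Replacing $\eps$ by $\eps/2$ at most doubles the covering number, and
\eqref{upper} follows. \qed

\subsection{Proof of Theorem \ref{thm:main} (ii)}

{\bf Preliminaries.} Put $r:=2^{-1/D}<\frac12$ and $\gamma:=1-2r$. The
affine maps
$$
\psi_0(x)=rx,\qquad\psi_1(x)=1-r+rx
$$
generate a self-similar Cantor set $K$. We call $I_w:=\psi_w([0,1])$ an
interval of level $|w|$. Its endpoints belong to $K$. The $2^n$ intervals
of level $n$ have length $r^n$, and any two of them are at distance at
least $\gamma r^{n-1}>2\gamma r^n$. In particular $N(K,t)$ is of order
$t^{-D}$, and $K$ has box counting dimension $D$.

Fix a $C^\infty$ function $b$ on $\R$, supported in $[-\gamma,1+\gamma]$,
such that
$$
b(x)=-x\quad\text{on }[0,r],\qquad b(x)=1-x\quad\text{on }[1-r,1].
$$
The functions $b_w:=b\circ\psi_w^{-1}$ on $\R$ have the following
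properties.
\begin{enumerate}[(a)]
\item \emph{If $|w|=|v|$ and $w\ne v$, then the support of $b_w$ meets
neither $I_v$ nor the support of $b_v$.}

Indeed, the support of $b_w$ lies within distance $\gamma r^{|w|}$ of
$I_w$, and likewise for $v$.

\item \emph{If $|w|\ge|v|$, then $b_w$ vanishes at the endpoints of
$I_v$.}

These points are also endpoints of intervals of level $|w|$, so this
follows from (a) and $b(0)=b(1)=0$.

\item \emph{For all $w$ and $v$, the function $b_w$ has the same increment
over $I_{v0}$ as over $I_{v1}$.}

If $|w|>|v|$, both increments are zero by (b). If $|w|\le|v|$, then
$b_w'$ is constant on $I_{v0}\cup I_{v1}$: it equals $-r^{-|w|}$ if $w$ is
a prefix of $v$ (possibly $v$ itself), and it is zero otherwise, by (a).
\end{enumerate}
Let $L:=\max_{0\le p\le m+1}\|b^{(p)}\|_\infty\ge1$. For $\xi\in\Omega$
and $x\in[0,1]$ we define
\begin{equation}\label{series}
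h_\xi(x):=x+\sum_{n\ge0}a_n\sum_{|w|=n}\xi_w\,b_w(x),
\qquad a_n:=\frac{r^{kn}}{6L(n+1)^2},
\end{equation}
and we set $\C_\xi:=h_\xi(K)$.

\medskip

\noindent{\bf The sets $\C_\xi$ are $C^k$, central and of dimension $D$.}
Let $f_n:=\sum_{|w|=n}\xi_wb_w$. By (a), we have
$\|f_n^{(p)}\|_\infty\le Lr^{-pn}$ for $p\le m+1$. Since $0\le k-m<1$, it
follows that
$$
|f_n^{(m)}(x)-f_n^{(m)}(y)|\le2Lr^{-mn}\min\{1,r^{-n}|x-y|\}
\le2Lr^{-kn}|x-y|^{k-m}.
$$
Thus $\|f_n\|_k\le3Lr^{-kn}$, and the series \eqref{series} converges in
$C^k$. Moreover
$$
|h_\xi'-1|\le\sum_{n\ge0}a_nLr^{-n}\le\frac16\sum_{n\ge0}\frac1{(n+1)^2}
\le\frac13 ,
$$
and $h_\xi$ fixes $0$ and $1$ by (b). So $h_\xi$ is an increasing $C^k$
diffeomorphism of $[0,1]$. As $k\ge1$, the chain rule shows that its
inverse and the maps
$$
\phi_i:=h_\xi\circ\psi_i\circ h_\xi^{-1},\qquad i=0,1,
$$
are of class $C^k$. These maps have disjoint images, and
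$0<\phi_i'\le\frac43\cdot r\cdot\frac32=2r<1$. They therefore form an IFS,
for which $J_w=h_\xi(I_w)$, and which generates $\C_\xi$.

The intervals $J_{v0}$ and $J_{v1}$ lie at the two ends of $J_v$. Their
lengths are the increments of $h_\xi$ over $I_{v0}$ and $I_{v1}$, which
are equal by (c). Hence $\C_\xi$ is central. Finally $h_\xi$ is
bi-Lipschitz, so $N(\C_\xi,t)$ is of order $t^{-D}$ and $\C_\xi$ has box
counting dimension $D$.

\medskip

\noindent{\bf Separation.} We check \eqref{sep} with $\eps_n:=ra_n/2$.
This will also show that the sets $\C_\xi$ are pairwise distinct. Let $v$
be a shortest word on which $\xi$ and $\xi'$ differ, and assume
$|v|\le n$. By symmetry we may suppose that $\xi_v=0$ and $\xi'_v=1$. Let
$s:=\psi_v(r)$ and $t:=\psi_v(1-r)$, so that $(s,t)$ is the gap of $K$
between $I_{v0}$ and $I_{v1}$. In the sum
$$
h_{\xi'}-h_\xi=\sum_w a_{|w|}(\xi'_w-\xi_w)\,b_w ,
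$$
the terms with $|w|<|v|$ are zero by the choice of $v$. The other terms
with $w\ne v$ vanish at $s$ and $t$, by (a) if $|w|=|v|$ and by (b) if
$|w|>|v|$. Since $b_v(s)=-r$ and $b_v(t)=r$, we obtain
$$
h_{\xi'}(s)=h_\xi(s)-ra_{|v|},\qquad h_{\xi'}(t)=h_\xi(t)+ra_{|v|}.
$$
The open interval between these two points does not meet $\C_{\xi'}$.
Hence the point $h_\xi(s)$ of $\C_\xi$ is at distance at least
$ra_{|v|}\ge2\eps_n$ from $\C_{\xi'}$, which proves \eqref{sep}.

\medskip

\noindent{\bf Conclusion.} For small $\eps$, let $n$ be such that
$\eps_{n+1}<\eps\le\eps_n$. By Lemma \ref{lem:count}, for almost every
$\xi$ and all small enough $\eps$,
$$
\Delta(\C_\xi,\eps)\ge\Delta(\C_\xi,\eps_n)\ge2^n .
$$
From $\eps\le\eps_n\le2^{-n-2}$ we get $\log(\eps^{-1})\ge n+2$, so that
$$
\eps\big(\log(\eps^{-1})\big)^2\ge\eps_{n+1}(n+2)^2
=\frac{r^{k+1}}{12L}\,r^{kn}.
$$
Raise this inequality to the power $-D/k$. Since $r^{-D}=2$, the left-hand
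side of \eqref{lower} is at most a constant times $2^n$, and
\eqref{lower} follows. \qed

\begin{remark}
Part (i) gives $\Delta(\C_\xi,\eps)\preccurlyeq\eps^{-D/k}\log(\eps^{-1})$,
so for almost every $\xi$ the two bounds match up to logarithmic factors.
On the other hand $\Delta(K,\eps)\preccurlyeq\log(\eps^{-1})$, by Lemma
\ref{lem:orbit} applied with a rounded value of $r$. The complexity of
$\C_\xi$ thus comes from the map $h_\xi$. In particular, the bi-Lipschitz
invariance mentioned in \cite[Remark 2.1]{BCC} does not hold unless the
cost of describing the map is taken into account.
\end{remark}

\end{document}
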